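\documentclass[aps,a4paper]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\parskip=\medskipamount
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\begin{document}

\title{Trees with a prescribed simple spectrum outside the interval $(-64,64)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We solve the inverse eigenvalue problem for unweighted trees for simple eigenvalues outside a fixed interval. Let $\rho\ge 64$, and let $F$ be a monic integer polynomial with real roots, whose roots of modulus at least $\rho$ are simple and symmetric about zero. We prove that some finite tree has characteristic polynomial $FH$, where all roots of $H$ lie in $(-\rho,\rho)$. In particular, a number $\lambda\ge 64$ is the spectral radius of a tree if and only if it is an algebraic integer with all conjugates in $[-\lambda,\lambda]$. Also, the spectrum of every connected graph of spectral radius at least $64$ is contained in the spectrum of a tree with the same spectral radius. The main tool is a stability property of the dendrimer with branching number $1000$: every sufficiently small integer perturbation of its Green function, of the right parity, is again the Green function of a tree of bounded degree.
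\end{abstract}

\maketitle

\section{Introduction}

A branched polymer without loops is modelled by a finite tree, and the eigenvalues of its adjacency matrix play the role of resonance frequencies. To learn what a measured list of resonances says about the molecule, one first has to know which lists a tree can produce. Two restrictions are evident. The characteristic polynomial is a monic integer polynomial with real roots, and the spectrum is symmetric about zero. We show that for large simple eigenvalues there are no others.

Kovaleva, Maximov, Nechaev and Valba \cite{kmnv} computed the spectral densities of full binary trees and of star-like graphs. Dendrimers produce a band of resonances with the same hierarchical structure as an ensemble of linear chains \cite{akn}. Stars add one pair of eigenvalues outside the band. The authors of \cite{kmnv} concluded that such spectra reflect number theory more than the topology of the cluster. Here we prove a general form of this conclusion for the outlying eigenvalues, using dendrimers and stars as building blocks.

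Let us recall the arithmetic notions involved. An \emph{algebraic integer} is a root of a monic integer polynomial. Its \emph{conjugates} are the roots of its minimal polynomial, and it is \emph{totally real} if they are all real. Every graph eigenvalue is a totally real algebraic integer, and its conjugates are eigenvalues of the same multiplicity.

Estes \cite{estes} showed that every totally real algebraic integer is a graph eigenvalue, and Salez \cite{salez} showed that the graph can be a tree. Li, So and Gutman \cite{lsg} extended this to finite sets of numbers. These theorems give no control of the remaining eigenvalues. In particular, they do not say whether a prescribed eigenvalue can be the largest one. For the spectral radius, Hoffman \cite{hoffman} found the limit points below $\sqrt{2+\sqrt5}$, and Shearer \cite{shearer} proved that the radii of trees are dense above this value. Dong and Zhang restated the question of which numbers are attained exactly as the question of whether a certain recursion reaches zero (see \cite{dong}). For \emph{directed} graphs the arithmetic answer is known. Lind \cite{lind} described the spectral radii, and the work of Boyle and Handelman \cite{bh} and of Kim, Ormes and Roush \cite{kor} describes the nonzero spectra of primitive integer matrices.

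In this paper we obtain a counterpart of the last results for trees. Fix $\rho\ge64$. Take a monic integer polynomial $F$ with real roots, whose roots outside $(-\rho,\rho)$ are simple and symmetric about zero. We construct a tree whose spectrum contains all roots of $F$, with multiplicities, and contains \emph{nothing else} outside $(-\rho,\rho)$ (Theorem \ref{th:main}). This characterizes the spectral radii of trees from $64$ on. More generally, it characterizes the possible lists $\lambda_1>\dots>\lambda_n\ge64$ of largest eigenvalues (Theorem \ref{th:cor}).

The difficulty is the following. The construction of \cite{salez} adds and subtracts Green functions by attaching unboundedly many branches to a vertex. Vertices of large degree create large eigenvalues, so we may use only one such vertex for each prescribed outlying pair. All the arithmetic has to be done by branches whose degrees are bounded by an absolute constant, however complicated $F$ is. Theorem \ref{th:seed} supplies these branches.

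We treat adjacency matrices only. The constant $64$ is not optimized, but some constant is necessary, and the assumption of simplicity cannot be dropped. Both points are explained in Section \ref{sec:assembled}.

\section{Graphs under consideration: dendrimers and star-like hubs}

All trees are finite. We write $\chi_T$ for the characteristic polynomial of the adjacency matrix of $T$, and call the largest eigenvalue the \emph{radius}. If $T$ has a root $o$, its \emph{Green function} is
\[
G_T(x)=\frac{\chi_{T-o}(x)}{\chi_T(x)}=\sum_j\frac{c_j}{x-\lambda_j},\qquad c_j\ge0,\quad \sum_jc_j=1 .
\]
This is an odd rational function. Its poles are eigenvalues, and by the Perron--Frobenius theorem the radius is one of its poles.

The \emph{join} $[T_1,\dots,T_n]$ is obtained by connecting a new root to the roots of $T_1,\dots,T_n$. The Schur complement formula gives
\begin{equation}
G_{[T_1,\dots,T_n]}(x)=\frac1{x-\sum_iG_{T_i}(x)} .
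\label{eq:join}
\end{equation}
It also gives the \emph{positivity rule}: if all $T_i$ have radius less than $y$ and $\sum_iG_{T_i}(y)<y$, then the join has radius less than $y$.

From now on $\rho\ge64$ is fixed.

\begin{definition}
A rooted tree is \emph{light} if its radius is less than $\rho$ and $G_T(\rho)\le2$. It \emph{has $s$ hubs} if one can delete at most $s$ vertices, other than the root, so that all remaining components are light. Each component is rooted at its vertex closest to $o$.
\end{definition}

By the positivity rule, a join of at most $30$ light trees is light, and the numbers of hubs add up under joins of at most $30$ trees. In particular, trees with at most five children per vertex are light. By Cauchy interlacing, a tree with $s$ hubs has at most $s$ eigenvalues in $[\rho,\infty)$.

To describe dendrimers, put $k=1000$ and write $x=\alpha+\beta$ with $\beta=k/\alpha$. Define the rescaled Chebyshev polynomials
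\[
U_n=\frac{\alpha^{n+1}-\beta^{n+1}}{\alpha-\beta}\quad(n\ge-1),\qquad V_n=\alpha^n+\beta^n\quad(n\ge1),\qquad V_0=1 .
\]
For $n\ge0$ they are monic polynomials of degree $n$ in $\ZZ[x]$. We have $xU_n=U_{n+1}+kU_{n-1}$, and the same relation holds for $V_n$ when $n\ge2$. Hence the dendrimer with $n$ levels and $k$ children per inner vertex has Green function
\[
g_n=U_{n-1}/U_n
\]
(compare \cite{kmnv,rojo}). Its radius is less than $2\sqrt k<63.25$, so it is light. For $n\ge2$, doubling the number of leaves at each vertex of the last inner level gives a tree with Green function $V_{n-1}/V_n$.

For a Laurent polynomial in $\alpha$ we use the submultiplicative norm
\[
\Big\|\sum_jc_j\alpha^j\Big\|=\sum_j|c_j|\,k^{j/2}.
\]
Multiplication by $\alpha$ or $\beta$ multiplies the norm by $\sqrt k$. Also $\|U_n\|=(n+1)k^{n/2}$, and $\|V_n\|=2k^{n/2}$ for $n\ge1$. A polynomial in $x$, or a Laurent polynomial in $\alpha$, has \emph{parity $m$} if all its exponents are congruent to $m$ modulo $2$.

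Our hubs generalize the centres of the star-like graphs of \cite{kmnv}. They are vertices with many arms, each arm being a tree with at most four children per vertex.

\section{Results}

The construction has an exact part and an approximate part. Perturbed dendrimers take exactly prescribed values at the roots of $F$, provided these values lie in a certain small open set. Hubs take arbitrary values, but only approximately. Joining the two produces a pole at every root of $F$.

\subsection{Perturbed dendrimers: theory}

\subsubsection{Green functions close to that of a dendrimer}

\begin{theorem}\label{th:seed}
There is an absolute constant $C$ with the following property. Let $m\ge2$, and let $q,r\in\ZZ[x]$ have parities $m$ and $m-1$ and satisfy
\[
\|q\|,\ \|r\|\le k^{m/2}e^{-C\ln^2m}.
\]
Then $(U_{m-1}+r)/(U_m+q)$ is the Green function of a light tree with at most $2k$ children per vertex.
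\end{theorem}

As in \cite{salez}, we read \eqref{eq:join} backwards and argue by induction on the degree. Rounding in a Chebyshev basis goes back to \cite{robinson}. The new point is Step 3 below. It passes part of the perturbation to dendrimers of half the height, and so keeps the rounding errors from accumulating.

\begin{proof}
Each $\pi\in\ZZ[\alpha,\beta]$ is a unique integer combination of $1$, $\alpha^j$, $\beta^j$ ($j\ge1$). It also has a unique form $\pi=q-\beta r$ with $q,r\in\ZZ[x]$. The two forms are related by
\begin{equation}
\alpha^j=U_j-\beta U_{j-1},\qquad \beta^j=-kU_{j-2}+\beta U_{j-1}\qquad(j\ge1).
\label{eq:basis}
\end{equation}
A \emph{perturbation at level $m$} is such a $\pi$ of parity $m$. Its \emph{size} is $k^{-m/2}\|\pi\|$. Its \emph{order} is the largest $j$ for which $\beta^j$ occurs, or $0$ if there is none. We call $\pi$ \emph{realizable} if $(U_{m-1}+r)/(U_m+q)$ is the Green function of a tree with at most $2k$ children per vertex. Let $\calH(M,E)$ be the statement that all perturbations of size at most $k^{-E}$ at the levels $1,\dots,M$ are realizable.

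\emph{Step 1: two ways to split a perturbation.} We say that $\pi$ at level $m$ \emph{splits} into $\pi_1,\dots,\pi_k$ at level $m-1$ if
\[
\sum_i\pi_i=\beta\pi,\qquad \pi_i-\pi/\alpha\in\beta\,\QQ[x].
\]
Since $\pi/\alpha=r-\beta(xr-q)/k$, this means that $\pi_i=r-\beta s_i$ with $\sum_is_i=xr-q$. In that case
\[
x-\sum_{i=1}^k\frac{U_{m-2}+s_i}{U_{m-1}+r}=\frac{U_m+q}{U_{m-1}+r}.
\]
So by \eqref{eq:join}, $\pi$ is realizable if all $\pi_i$ are. Let $\pi$ have size $\nu$ and order at most $h$, and let $c_j$ be the coefficient of $\beta^j$ in $\pi$ for $0\le j\le h$.

(a) \emph{Even splitting.} Choose integers $c_{ij}$ with $\sum_ic_{ij}=c_j$ and $|c_{ij}-c_j/k|<1$, and put
\[
\pi_i=\pi/\alpha+\beta\sum_j(c_{ij}-c_j/k)V_j .
\]
These elements lie in $\ZZ[\alpha,\beta]$, because $\beta^j/\alpha=\beta^{j+1}/k$ and $\beta V_j=\beta^{j+1}+k\alpha^{j-1}$ for $j\ge1$. Their order is at most $h+1$ and their size is at most $\nu+2.01\,k^{(h-m)/2+1}$. After $t$ successive even splittings all sizes are therefore at most
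\begin{equation}
\nu+3k^{(h-m)/2+t}.
\label{eq:even}
\end{equation}

(b) \emph{Uneven splitting.} Put $e=\sum_jc_jV_j$ and $\omega=(\pi-e)/\alpha\in\ZZ[\alpha]$. Then $\pi$ splits into $k-1$ copies of $\omega$ and one \emph{exceptional} part $\omega+\beta e$. We have $\|\pi-e\|\le\|\pi\|$ and $\|e\|\le2\|\pi\|$. Hence $\omega$ has order $0$ and size at most $\nu$, and the exceptional part has size at most $(2k+1)\nu$.

\emph{Step 2: $\calH(240,26)$ holds.} In this step the number of children may differ from $k$. Write
\[
Q=U_m+q=\sum_ja_jU_{m-2j},\qquad R=U_{m-1}+r=\sum_jb_jU_{m-1-2j},\qquad \delta_j=b_j-a_j ,
\]
where coefficients of $U_i$ with $i<0$ are zero. If the size is at most $k^{-26}$, then \eqref{eq:basis} shows that $Q$ and $R$ are monic of degrees $m$ and $m-1$, and that $|b_j|,|\delta_j|\le2k^{j-26}$ for $j\ge1$. In particular $\delta_1=0$.

For $m\ge3$ put $N=k+\delta_1$. Then
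\[
xR-Q=\sum_{0\le j\le(m-2)/2}\big(Nb_j+\delta_{j+1}-\delta_1b_j\big)U_{m-2-2j}.
\]
Write each $\delta_{j+1}-\delta_1b_j$ as a sum of $N$ integers, each equal to their mean rounded up or down. This expresses $xR-Q$ as a sum of $N$ monic polynomials $S_i$. By \eqref{eq:join} it remains to realize each $S_i/R$, a fraction of the same kind at level $m-1$. Its coefficient $\delta_j'$ is the chosen integer, and $b_j'=b_j+\delta_j'$. For odd $m$ there is one more index, $j=(m-1)/2$, with $\delta_j'=-b_j$ and $b_j'=0$.

Put $\eta_t=2k^{-26}(2.003)^t$, so that $k\eta_t<0.01$ for $t\le240$. We claim that after $t$ such steps
\[
|b_j|,\ |\delta_j|\le2t+\eta_tk^j\quad(j\ge1),
\]
and that $|\delta_1|\le1$ as long as the level is at least $3$. Indeed, under these assumptions the mean has modulus at most
\[
\frac{4t+(k+1)\eta_tk^j}{k-1}\le0.97+1.003\,\eta_tk^j .
\]
This gives the bounds for $t+1$. If $m\ge4$, then $\delta_1'$ is obtained by rounding a number of modulus less than $1$, so $|\delta'_1|\le1$.

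The process ends at level $2$ with the function $x/(x^2-k-\delta_1)$, where $|\delta_1|\le481$. This is the Green function of a star with $k+\delta_1$ leaves. At level $1$ the only case is $\pi=0$, a single vertex.

\emph{Step 3: the inductive step.} Assume $\calH(M,E)$ with $M\ge240$ and $0\le E\le M/8$. We prove $\calH(M',E')$ for
\begin{equation}
M'=\lfloor7M/6\rfloor,\qquad E'=E+5+\log_kM' .
\label{eq:step}
\end{equation}
At an odd level we first split unevenly. So it suffices to realize a perturbation $\pi$ of size $\nu\le(2k+1)k^{-E'}$ at an even level $m=2n+2$ with $M\le m\le M'$. Put $\mu=m(2k+1)^2\nu$. Then
\begin{equation}
9k\mu\le73k^4M'k^{-E'}\le\tfrac12k^{-E}.
\label{eq:mu}
\end{equation}

Split $\pi$ unevenly into copies of $\omega$ and an exceptional part $\pi'$. Split $\pi'$ unevenly into copies of $\omega'$ and an exceptional part $\pi''$. In this step $q$ and $r$ are defined by $\pi''=q-\beta r$. The part $\pi''$ is at level $2n$ and has size less than $1$, so it involves only exponents less than $2n$. By \eqref{eq:basis},
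\[
\|q\|\le\mu k^n,\qquad\|r\|\le\mu k^{n-1/2}.
\]

An integer polynomial $P$ with $\|P\|<k^n$ has degree less than $2n$. Divide it by $V_n$, using $V_nV_i=V_{n+i}+k^iV_{n-i}$ for $0<i<n$. The quotient has norm at most $k^{-n/2}\|P\|$, and the remainder has norm at most $\|P\|$. Put
\[
Y=xV_n-\tfrac k2V_{n-1}=V_{n+1}+\tfrac k2V_{n-1},\qquad\|Y\|=3k^{(n+1)/2}.
\]
Two divisions give
\[
r=uV_n+\xi_2,\qquad q-uY=-vV_n+\xi_1,\qquad\deg\xi_1,\ \deg\xi_2<n,
\]
with
\[
\|u\|\le\mu k^{(n-1)/2},\quad\|\xi_2\|\le\mu k^{n-1/2},\quad\|v\|\le4\mu k^{n/2},\quad\|\xi_1\|\le4\mu k^n .
\]

Now $u$ and $u-\beta v$ are perturbations at level $n-1\le M$, of size at most $(4k+1)\mu$. By \eqref{eq:mu} they are realizable. Join $k/2-1$ trees realizing $u$, one tree realizing $u-\beta v$, and $k/2$ trees with Green function $V_{n-1}/V_n$. The identities
\[
U_{2n-1}=U_{n-1}V_n,\qquad 2U_{2n-2}=U_{n-2}V_n+U_{n-1}V_{n-1}
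\]
show that the reciprocal of the Green function of this join is
\[
x-\frac{\frac k2U_{n-2}+v}{U_{n-1}+u}-\frac k2\,\frac{V_{n-1}}{V_n}
=\frac{U_{2n}+uY-vV_n}{U_{2n-1}+uV_n}
=\frac{U_{2n}+q-\xi_1}{U_{2n-1}+r-\xi_2}.
\]
Thus $\pi^*=\pi''-\xi_1+\beta\xi_2$ is realizable at level $2n$.

We modify the two splittings so that $\pi^*$ replaces $\pi''$. The perturbation $\pi$ splits into
\[
\pi'+\beta\xi_1,\qquad \omega-\beta\xi_1,\qquad k-2\text{ copies of }\omega .
\]
Since $\beta^2=x\beta-k$, the first of these splits into
\[
\pi^*,\qquad\omega'-\xi_1+\beta(x\xi_1-\xi_2),\qquad k-2\text{ copies of }\omega'-\xi_1 .
\]
It remains to realize the second and third entries of both lists. Their sizes are at most $(8k+6)\mu\le\frac12k^{-E}$. Their orders are at most $n$ at level $m-1$, and at most $n+1$ at level $m-2$. If their level exceeds $M$, split them evenly down to level $M$. In both cases \eqref{eq:even} bounds the increase of the size by $3k^{3m/4-M-1}$. Since $3m/4\le7M/8\le M-E$, this is less than $\frac12k^{-E}$. So $\calH(M,E)$ applies, and $\pi$ is realizable.

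\emph{Step 4: iteration.} Start from $(M_0,E_0)=(240,26)$ and iterate \eqref{eq:step}. Then $M_1=280$, $E_1<32$, $M_2=326$ and $E_2<38$. For $M\ge326$ we have
\[
\frac{M'-M}8\ge\frac{M/6-1}8\ge5+\log_k\frac{7M}6 .
\]
So the condition $E_j\le M_j/8$ holds for all $j$. The numbers $M_j$ grow geometrically, while $E_j=O(j^2)$. Since $\|\pi\|\le\|q\|+\sqrt k\|r\|$, realizability follows for a suitable $C$.

It remains to check lightness. For $x\ge2\sqrt k$ the numbers $k^{-j/2}U_j(x)$, $j\ge0$, are positive and increasing in $j$. By \eqref{eq:basis}, a perturbation of size $\nu<1$ has $|q(x)|\le\nu U_m(x)$ there. So the Green function has no pole in $[2\sqrt k,\infty)$. The radius is therefore less than $63.25$, and $G_T(\rho)\le1/0.75<2$.
\end{proof}

\subsubsection{Exact values at conjugate points}

Given distinct positive numbers $x_1,\dots,x_d$, the \emph{value vector} of a function $G$ is $(G(x_1),\dots,G(x_d))$. The value vector of a tree is that of its Green function. Operations on such vectors are coordinatewise. A point of $\RR^d$ is \emph{rational} if it is the value vector of an odd function in $\QQ(x)$.

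\begin{theorem}\label{th:open}
Suppose that $f(t)=\prod_i(t-x_i^2)$ has integer coefficients and that no $x_i$ is an eigenvalue of a light tree. Then there is a nonempty open set $\Omega\subset\RR^d$ in which every rational point is the value vector of a light tree.
\end{theorem}

\begin{proof}
Constants in this proof may depend on $f$ and $\rho$. The even integer polynomials of degree less than $2d$ have value vectors forming a lattice of full rank, and so do the odd ones. Choose $C_0$ such that every point of $\RR^d$ is within $C_0$, in each coordinate, of a point of either lattice with no zero coordinate.

Call $x_i$ \emph{inner} if $x_i=2\sqrt k\cos\theta_i<2\sqrt k$, and \emph{outer} otherwise. Let $a_i\ge\sqrt k$ be the larger modulus of the roots of $\alpha^2-x_i\alpha+k$. Then $|U_m(x_i)|\le(m+1)a_i^m$. At outer points $a_i^j\le V_j(x_i)\le2a_i^j$ and $g_m(x_i)\to1/a_i$. At inner points
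\[
U_m(x_i)=k^{m/2}\frac{\sin(m+1)\theta_i}{\sin\theta_i}.
\]
This never vanishes, since dendrimers are light. By Dirichlet's theorem there is an infinite set $\calM$ of integers $m$ along which all $m\theta_i\to0$ modulo $2\pi$. Along $\calM$ the value vector of $g_m$ has a finite limit $g^*$.

\emph{Step 1: representatives of small norm.} Let $P\in\ZZ[x]$ have parity $J\ge1$ and satisfy $|P(x_i)|\le a_i^J$ for all $i$. We claim that some integer polynomial of the same parity and with the same value vector has norm $O(k^{J/2})$.

Put $P_J=P$. For $j=J,J-2,\dots$ with $j\ge1$, choose an even $c_j\in\ZZ[x]$ of degree less than $2d$ which is within $C_0$ of $P_j/V_j$ at the outer points and within $C_0$ of zero at the inner points. Put $P_{j-2}=P_j-c_jV_j$. At outer points $|P_{j-2}(x_i)|\le2C_0a_i^j$. Hence the values of all $c_j$, and therefore their coefficients, are bounded.

The last remainder is $O(k^{J/2})$ at every $x_i$. So its reduction modulo $f(x^2)$ has norm $O(k^{J/2})$. Adding $\sum_jc_jV_j$ to this reduction proves the claim.

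\emph{Step 2: fractions close to $g_m$.} Fix $C_1$, let $m$ be large, and put $\ell=\lceil\sqrt m\,\rceil$. Suppose that $A,D\in\ZZ[x]$ have opposite parities, and that at every $x_i$
\begin{equation}
D\ne0,\qquad|A|,\ |D|\le e^{C_1\ell},\qquad|A/D-g_m|\le2^{-\ell}.
\label{eq:near}
\end{equation}
We claim that $A/D$ has the value vector of a light tree.

Choose $\gamma\in\ZZ[x]$ such that $\gamma D$ has parity $m$, and such that $\gamma\ne0$ and $|\gamma-U_m/D|\le C_0$ at every $x_i$. There both $|\gamma D-U_m|$ and $|\gamma A-U_{m-1}|$ are at most
\[
C_0e^{C_1\ell}+2^{-\ell}(m+1)a_i^m\le a_i^{m-c\ell}
\]
for a constant $c>0$. By Step 1 we can replace these two differences by polynomials $q$ and $r$ with the same value vectors and with norms $O(k^{(m-c\ell)/2})$. For large $m$, Theorem \ref{th:seed} applies to $q$ and $r$ and gives the required tree.

\emph{Step 3: fast approximation in a box.} We construct a box $K\subset\RR^d$, with nonempty interior, every point of which is within $4^{-\ell}$ of the value vector of a light tree with $O(\ell)$ vertices, for every $\ell\ge1$. We use a covering by contractions, as in \cite{bggs}.

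Taking $n_0+1\in\calM$ large, we get $|x_i-g_{n_0}(x_i)|>4$ at the inner points. Let $n\to\infty$ in $n_0+\calM$. Then every $x_i-g_n(x_i)$ has a finite limit of modulus greater than $4$, and $\varepsilon_i=C_0/|U_n(x_i)|\to0$. Let $G^*\in[-\frac13,\frac13]^d$ be the fixed point of $G\mapsto1/(x-g_n-G)$. Its coordinates stay away from zero. Let $K$ be the box with centre $G^*$ and half-widths $\varepsilon_i$.

For $G\in K$ we have $1/G_i^*-1/G_i=O(\varepsilon_i)$. So there is $r\in\ZZ[x]$, of parity $n-1$ and degree less than $2d$, with
\[
\Big|\frac{r(x_i)}{U_n(x_i)}-\Big(\frac1{G_i^*}-\frac1{G_i}\Big)\Big|\le\varepsilon_i .
\]
The coefficients of $r$ are bounded independently of $n$ and $G$. Put $B=g_n+r/U_n$ and $\phi_B(G)=1/(x-B-G)$. The last inequality says that $G=\phi_B(G')$ for some $G'\in K$.

Now fix $n$ so large that $K\subset[-1,1]^d$, and that each of these finitely many $B$ satisfies $|x_i-B(x_i)|\ge3$ and comes from a light tree by Theorem \ref{th:seed}. Each $\phi_B$ maps $[-1,1]^d$ into itself with Lipschitz constant $1/4$. Any $G\in K$ equals $\phi_{B_1}\circ\dots\circ\phi_{B_\ell}(G')$ for some $G'\in K$. It is therefore within $4^{-\ell}$ of $\phi_{B_1}\circ\dots\circ\phi_{B_\ell}(0)$. The latter is the value vector of a path of $\ell$ vertices with one of these trees attached to each vertex, and this tree is light.

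\emph{Step 4: the set $\Omega$.} Let $\Omega$ consist of all $\tau$ with nonzero coordinates such that $x-1/\tau-g^*$ lies in the interior of $K$. Let $\tau\in\Omega$ be rational and put $\sigma=x-1/\tau$, which is also rational.

For large $m\in\calM$ we have $\sigma-g_m\in K$. Step 3 with $\ell=\lceil\sqrt m\,\rceil$ gives a light tree $T'$ with $|\sigma-G_{T'}-g_m|\le4^{-\ell}$. In lowest terms, the numerator and denominator of $G_{T'}$ are monic integer polynomials of degree $O(\ell)$ with roots in $(-\rho,\rho)$. Hence $\sigma-G_{T'}$ is represented by a fraction satisfying \eqref{eq:near}, with $C_1$ independent of $m$. For large $m$, Step 2 shows that it is the value vector of a light tree $T''$. The light tree $[T',T'']$ has value vector $1/(x-\sigma)=\tau$.
\end{proof}

\subsection{Star-like hubs: theory}

\subsubsection{A single hub}

For $y>2$ let $z_\pm(y)=(y\pm\sqrt{y^2-4})/2$. Adding a new root above a tree acts on $G_T(y)$ by the map $\psi_y(G)=1/(y-G)$. The fixed point $z_-(y)$ of this map is attracting and $z_+(y)$ is repelling.

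The next theorem shows that one hub controls the Green function at one point, while its values at all larger points stay almost fixed. The greedy choice in the proof is in the spirit of \cite{shearer}.

\begin{theorem}\label{th:hub}
Let $y\ge\sqrt{20}$ and $\tau\in\RR$. There are rooted trees $B_n$ with one hub such that $G_{B_n}(y)\to\tau$ and $G_{B_n}(y')\to z_-(y')$ for every $y'>y$. If $y<\rho$, they are light for large $n$.
\end{theorem}

\begin{proof}
We first show that every $S\in[y/2,y]$ is a limit of sums $\sum_{i=1}^NG_{T_i}(y)$, where the $T_i$ have at most four children per vertex.

Let $u_j$ be the smaller root of $ju^2-yu+1$. Then $1<yu_2<yu_4<\sqrt2$, and
\[
u_4-u_2=u_2u_4(4u_4-2u_2)\ge2u_2u_4^2 .
\]
Take $N=\lceil S/u_4\rceil$. Then $N(u_4-u_2)\ge2Su_2u_4\ge u_4$, and therefore $Nu_2\le S\le Nu_4$.

We grow a forest from $N$ roots at level $0$, giving each vertex two, three or four children. Suppose it is built down to level $j$. Assign the value $u_2$ to all vertices of level $j$, compute the values above them by \eqref{eq:join}, and let $S^-$ be the sum over the roots. Define $S^+$ in the same way with $u_4$. We maintain the condition $S\in[S^-,S^+]$, which holds for $j=0$.

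Give each vertex of level $j$ two children, and then add children one at a time until each has four. Every forest in this sequence has its own interval. The first interval starts at $S^-$ and the last ends at $S^+$. All computed values lie in $[u_2,u_4]$. The derivative of the sum with respect to the value at a vertex is the product of the squared values at its ancestors. So one more child raises the left endpoint by at most $u_2u_4^{2(j+1)}$. On the other hand, each interval has length at least
\[
2^{j+1}N(u_4-u_2)\,u_2^{2(j+1)}\ge u_4\cdot u_4^{2(j+1)} .
\]
Hence the intervals cover $[S^-,S^+]$, and one of them contains $S$.

If we stop at level $j$, the sum for the resulting finite forest differs from $S$ by at most $Nu_4(4u_4^2)^j$. This tends to zero, since $4u_4^2<2/5$.

By the positivity rule, the joins $T=[T_1,\dots,T_N]$ of radius less than $y$ thus have values $G_T(y)$ dense in $[2/y,\infty)$. This interval contains a neighbourhood of $z_+(y)$.

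We may assume $\tau\ne z_-(y)$, since otherwise paths will do. Then $\psi_y^{-n}(\tau)\to z_+(y)$. Choose such a join $T^{(n)}$ with $G_{T^{(n)}}(y)$ within $1/n$ of $\psi_y^{-n}(\tau)$, and so close to it that its image under $\psi_y^n$ is within $1/n$ of $\tau$. Let $B_n$ be $T^{(n)}$ with a path of $n$ vertices added above the root. Then $G_{B_n}(y)\to\tau$. Deleting the root of $T^{(n)}$ leaves light components, so $B_n$ has one hub.

For $y'>y$ we have
\[
0<G_{T^{(n)}}(y')<G_{T^{(n)}}(y)\to z_+(y)<z_+(y').
\]
The map $\psi_{y'}$ preserves $[0,z_+(y'))$, and its iterates converge to $z_-(y')$ uniformly on compact subsets of this interval. So $G_{B_n}(y')\to z_-(y')<1$. By the positivity rule, $B_n$ has radius less than $y'$ for large $n$. If $y<\rho$, take $y'=\rho$ to get the last assertion.
\end{proof}

\subsubsection{Several hubs}

\begin{theorem}\label{th:dense}
Let $x_1>\dots>x_d>0$, with exactly $s$ of these numbers in $[\rho,\infty)$. Suppose that none of them is an eigenvalue of a light tree. Then the finite value vectors of trees with $s$ hubs are dense in $\RR^d$.
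\end{theorem}

\begin{proof}
\emph{Step 1: the small points.} Let $y=(y_1,\dots,y_b)$ consist of those $x_i$ which are less than $\sqrt{20}$. Let $X_0\subset\RR^b$ consist of $0$ and the value vectors at $y$ of all trees with at most five children per vertex. We show that $X_0$ is dense in $\RR^b$.

Let $X$ be the closure of $X_0$ in the torus $(\RR\cup\{\infty\})^b$. In the $i$-th coordinate the map $\Phi(G)=1/(y-5G)$ is a rotation of an angle variable $\vartheta_i$, where
\[
d\vartheta_i\ \text{ is proportional to }\ \frac{dG}{5G^2-y_iG+1},\qquad\vartheta_i(\infty)=0 .
\]
This rotation has infinite order. Otherwise the orbit of $0$ would contain $\Phi^{-1}(0)=\infty$, and $y_i$ would be an eigenvalue of a light tree.

The closure of the positive powers of $\Phi$ is a compact group of rotations which preserves $X$. Its identity component projects onto each circle. So it contains a flow $\vartheta_i\mapsto\vartheta_i+\omega_it$ with all $\omega_i\ne0$.

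By \eqref{eq:join}, $\Phi$ maps the mean of any five points of $X_0$ into $X_0$. Since $\Phi^{-1}$ preserves $X$, the mean itself lies in $X$. Therefore the closed set $X\cap\RR^b$ is convex. It contains $0$ and $1/y$, and hence $c/y$ for $0\le c\le1$.

The derivative of $\vartheta_i(c/y_i)$ in $c$ is proportional to $1/(5c^2/y_i^2-c+1)$, and no two of these functions are proportional. So for $i\ne j$ the analytic function
\[
c\mapsto\vartheta_i(c/y_i)/\omega_i-\vartheta_j(c/y_j)/\omega_j
\]
is not constant. For all but countably many $c$, no two coordinates of the flow line through $c/y$ are then infinite at the same time.

Each coordinate does pass through $\infty$. Thus $X\cap\RR^b$ contains points whose $i$-th coordinate tends to $+\infty$, and points where it tends to $-\infty$, while the other coordinates stay bounded. A closed convex set with this property for every $i$ is the whole of $\RR^b$.

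Since $\Phi$ is a homeomorphism, $\Phi^n(X_0)$ is dense too. It comes from trees in which all vertices of the first $n-1$ levels have five children. At a point $y'\ge\sqrt{20}$, the Green functions of these trees lie between that of the five-branching dendrimer $D_n$ with $n$ levels and its limit $u_5(y')$. So light trees approximate any given values at the small points, while their values at the other points tend to fixed limits.

\emph{Step 2: induction.} We treat the points $x_i\ge\sqrt{20}$ one at a time, in decreasing order, and then all small points together. Suppose that at the points already treated the value vectors are dense for trees with one hub for each treated point in $[\rho,\infty)$.

We may assume that these trees have no pole at any $x_i$. Indeed, replace $T$ by $[T,D_n]$ with $n$ large. At the treated points this acts, in the limit, by a fixed homeomorphism, so density is preserved. The values $G_{D_n}(x_i)$ are finite, and they are distinct because a periodic orbit of $0$ would contain $\infty$. So $[T,D_n]$ has a pole at $x_i$ for at most one $n$.

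Let $\tau$ be a target with nonzero coordinates. We use a branch $B$ from Theorem \ref{th:hub}, or from Step 1 for the small points. Its values at the treated points tend to limits $c_j$ which do not depend on what we prescribe at the new points. First choose $T$ with $G_T(x_j)$ close to $x_j-c_j-1/\tau_j$ at the treated points. Then choose $B$ with $G_B(x_j)$ close to $c_j$ there, and with $G_B(x_i)$ close to $x_i-G_T(x_i)-1/\tau_i$ at the new points.

The value vector of $[T,B]$ is close to $\tau$ at all these points. A hub is added only when the new point is at least $\rho$.
\end{proof}

\subsection{Spectrum of the assembled tree}\label{sec:assembled}

\begin{theorem}\label{th:main}
Let $\rho\ge64$, and let $F\in\ZZ[x]$ be monic with all roots real. Suppose that the roots of $F$ of modulus at least $\rho$ are simple and form a set symmetric about zero. Then there is a tree $T$ with
\[
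\chi_T=F\,H,
\]
where $H\in\ZZ[x]$ has all its roots in $(-\rho,\rho)$.
\end{theorem}

\begin{proof}
We begin with a general construction. Let $P\in\ZZ[x]$ be monic with simple real roots, none of which is an eigenvalue of a light tree. In particular $P(0)\ne0$. Let $x_1>\dots>x_d$ be the distinct moduli of its roots, and let $s$ of them be at least $\rho$. Tree spectra are symmetric, and the set of the $x_i^2$ is closed under conjugation. So Theorems \ref{th:open} and \ref{th:dense} apply.

Let $W$ be any light tree. By Theorem \ref{th:dense} there is a tree $T_0$ with $s$ hubs such that the value vector of $x-G_W-G_{T_0}$ lies in $\Omega$. This vector is rational, so by Theorem \ref{th:open} it is the value vector of a light tree $T_1$. By \eqref{eq:join}, the Green function of
\begin{equation}
T=[W,T_0,T_1]
\label{eq:final}
\end{equation}
has a pole at every $\pm x_i$. Thus $P$ divides $\chi_T$, and $T$ has $s$ hubs.

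Now write $F=F_0F_1$, where $F_1$ is the product of the irreducible factors with a root of modulus at least $\rho$. By assumption, $F_1$ has simple roots.

Every irreducible factor $P$ of $F_0$ divides the characteristic polynomial of some light tree $T_P$. This is immediate if a root of $P$ is an eigenvalue of a light tree. Otherwise it follows from \eqref{eq:final} with $s=0$.

Start with a single vertex $W$. For each irreducible factor $P$ of $F_0$, counted with multiplicity, replace $W$ by $[W,T_P,T_P]$. The final tree $W$ is light. Consider any tree having $W$ as a branch. The vectors supported on one of these pairs of copies of $T_P$, and antisymmetric under their exchange, form an invariant subspace with characteristic polynomial $\chi_{T_P}$. These subspaces are mutually orthogonal, so $F_0$ divides the characteristic polynomial of that tree. If $F_1=1$, take $T=W$.

Otherwise, every root of $F_1$ has a conjugate of modulus at least $\rho$, so it is not an eigenvalue of a light tree. Apply \eqref{eq:final} with $P=F_1$ and this $W$. The coprime polynomials $F_0$ and $F_1$ both divide $\chi_T$, hence so does $F$.

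The tree $T$ has $s$ hubs, where $s$ is the number of roots of $F$ in $[\rho,\infty)$. It therefore has at most $2s$ eigenvalues of modulus at least $\rho$, counted with multiplicity. The roots of $F$ account for all of them.
\end{proof}

\begin{theorem}\label{th:cor}
\mbox{}
\begin{enumerate}
\item Numbers $\lambda_1>\dots>\lambda_n\ge64$ are the $n$ largest eigenvalues of some tree if and only if they are totally real algebraic integers, and each of their conjugates of modulus greater than $\lambda_n$ is one of $\pm\lambda_1,\dots,\pm\lambda_n$.
\item A number $\lambda\ge64$ is the spectral radius of a tree if and only if it is an algebraic integer with all conjugates in $[-\lambda,\lambda]$.
\item For every connected graph $\Gamma$ of spectral radius at least $64$ there is a tree $T$ with the same spectral radius such that $\chi_\Gamma$ divides $\chi_T$.
\end{enumerate}
\end{theorem}

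\begin{proof}
The condition in the first statement is necessary because the spectrum of a tree is closed under conjugation and change of sign. For the converse, let $F$ be the product of the distinct minimal polynomials of $\pm\lambda_1,\dots,\pm\lambda_n$, and apply Theorem \ref{th:main} with $\rho=\lambda_n$. The second statement is the case $n=1$.

For the third, let $\rho$ be the spectral radius of $\Gamma$, and let $F$ be the monic least common multiple of $\chi_\Gamma(x)$ and $\chi_\Gamma(-x)$. By the Perron--Frobenius theorem, $\pm\rho$ are simple roots of $F$. So Theorem \ref{th:main} applies.
\end{proof}

We end by showing that neither restriction in Theorem \ref{th:main} can be removed.

First, $64$ cannot be replaced by a number less than $\sqrt{2+\sqrt5}\approx2.058$. By \cite{hoffman}, the spectral radii of graphs below this value have countable closure. On the other hand, let $b>4$ and let $\varepsilon>0$ be small. The interval $[b-4-\varepsilon,b]$ contains infinitely many full sets of conjugate algebraic integers \cite{robinson}. The interval $[b-4-\varepsilon,b-2\varepsilon]$, being shorter than $4$, contains only finitely many \cite{schur}. Taking square roots, we see that the algebraic integers $\lambda$ with all conjugates in $[-\lambda,\lambda]$ are dense in $(2,\infty)$.

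Second, multiple outlying eigenvalues obey further constraints. If $\lambda$ is a multiple eigenvalue of a tree, then deleting some vertex increases its multiplicity \cite{parter}. The Green function rooted at this vertex vanishes at $\pm\lambda$ and at all their conjugates, and it has a pole strictly between any two of its zeros. Hence the conclusion of Theorem \ref{th:main} fails for $\rho=64$ and
\[
F=\big((x^2-10^4)^2-2\big)^2\,(x^2-2\cdot10^4),
\]
although the largest root of this polynomial is simple.

\section{Conclusion}

We have determined which sets of simple eigenvalues a tree can have outside the interval $(-64,64)$. The results can be summarized as follows.
\begin{itemize}
\item Such a set is subject only to arithmetic and to the symmetry about zero. In particular, the spectral radii of trees from $64$ on are exactly the totally real algebraic integers that are not exceeded in modulus by a conjugate.
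\item Large simple resonances cannot detect loops in a bipartite network. If the eigenvalues of modulus at least $64$ of a bipartite graph are simple, then Theorem \ref{th:main} gives a tree with exactly the same eigenvalues in this range.
\item The dendrimer with branching number $1000$ is stable in an arithmetic sense. All sufficiently small integer perturbations of its Green function, of the right parity, come from trees of degree at most $2001$.
\end{itemize}

The comparison of dendrimers with linear chains in \cite{kmnv} suggested that spectra are poor indicators of topology. For the large simple eigenvalues of bipartite networks this is now a theorem. The counterexample above shows that degeneracies behave differently and can carry topological information.

Two questions remain open. The infimum of the constants that can replace $64$ lies between $\sqrt{2+\sqrt5}$ and $64$, and we do not know its value. We also do not know which patterns of multiple outlying eigenvalues a tree can have.

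\end{document}
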